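# A Fourth-Power Law for the Failure Probability of Particle Filters in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely it is that a particle filter for a continuously observed diffusion returns a wrong answer. The coefficients are bounded and Lipschitz, the signal is uniformly elliptic and the sensor is not constant. The horizon is fixed, the test function is bounded, continuous and non-constant, and $N$ particles are resampled multinomially at unit times. If the time step $\Delta$ satisfies $\Delta\log^2N\to0$, we prove that for almost every observation path an error above a small fixed threshold has probability $\exp\{-(\kappa+o(1))\log^4N\}$. The constant $\kappa$ is deterministic and is given by a variational formula. Averaged over the data, the same probability is $\exp\{-\Theta(\log^2N)\}$. We locate the step size above which the probability, given the data, becomes stretched exponential in $N$. The fourth power persists for the multilevel particle filter with the standard sample sizes, however the two filters in each level are coupled.

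## 1 Introduction

The non-linear filter of a continuously observed diffusion is usually computed by discretizing the likelihood as in [15], applying an Euler scheme to the signal, and running a particle filter. Jasra, Yu and Heng [12] study the mean square error of this procedure and of its multilevel version [11], averaged over the data. A user holds one data set, and may also want to know the chance that one run of the algorithm is badly wrong.

In discrete time with bounded weights, that chance is exponentially small in the number $N$ of particles [7]. The appendix of [12] suggests that the same should hold in continuous time. It bounds each weight by a function of the data alone, and states that this function has moments bounded uniformly in the step size $\Delta$. No such bound exists for a non-constant sensor: the logarithm of the largest possible weight grows like $\Delta^{-1/2}$ (Remark 4.1). This raises the question of the present article. *How large do the weights really get for a fixed observation path, and how often do they make the filter fail?*

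We answer it for bounded Lipschitz coefficients, a uniformly elliptic signal and a fixed horizon.

1. Given the data, the log-likelihood of a signal path exceeds $\lambda$ with probability $\exp\{-(\kappa+o(1))\lambda^4\}$. The constant $\kappa$ depends only on the sensor and the diffusion matrix (Theorem 4.1).
2. If $\Delta\log^2N\to0$ and $0\le\beta<1/2$, an error of order $N^{-\beta}$ has conditional probability $\exp\{-(\kappa(1-\beta)^4+o(1))\log^4N\}$. Stretched exponential concentration returns once $\Delta\log^2N$ passes an explicit threshold (Theorem 4.2).
3. For fine steps, averaging over the data changes the power from four to two (Theorem 4.3).
4. The multilevel filter, with the sample sizes of [12], obeys the fourth-power law up to constants for every choice of coupling (Theorem 4.4).

The power four has a simple origin. A path which moves a distance of order one $n$ times, following the signs of the data increments, collects a log-weight of order $\sqrt n$. Its prior probability is $e^{-\Theta(n^2)}$. It outweighs all other particles when $\sqrt n\approx\log N$. The main work is to show that nothing is cheaper, and that a limiting constant exists without any periodicity or homogeneity of the coefficients.

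Large and moderate deviations for discrete-time particle filters are proved in [9, 10], at speeds that are powers of $N$; see [8] for recent high-probability estimates. Theorem 4.2 shows that these speeds are lost when the step is refined with $N$. In continuous time, moment bounds [2, 12] give failure probabilities that decay like powers of $N$. For twice differentiable sensors, the integration by parts behind the robust filter [2, Chapter 5] gives a Gaussian tail bound for the log-likelihood. The quenched large deviations of [14] concern a different limit, that of small observation noise. We know of no earlier determination of the tail of the weights, or of the failure probability, in this model.

The closest work on the exponent concerns the parabolic Anderson model. For Brownian motion in a smooth homogeneous field that is white in time, Cranston and Mountford [6] and Rael [16] show that the almost sure Lyapunov exponent scales like the cube root of a small diffusivity. Their result is a long-time statement, up to constants, and rests on the same balance of $\sqrt n$ against $n^2$. We also borrow the use of superadditivity with Gaussian concentration from the theory of polymers [5], and the principle of one large summand from [13].

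Section 2 fixes the model and Section 3 the algorithms. Section 4 contains the theorems, and the appendix proves the estimates on which they rest.

## 2 Problem

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_r$ for the norm of $\mathbb L_r([0,1])$. The transpose of $x$ is $x^*$. The space $H^1$ consists of absolutely continuous paths with square-integrable derivative. For $\psi\in H^1$ and continuous $Y$, the integral $\int\psi^*dY$ is defined pathwise by integration by parts. The constants $c,C\in(0,\infty)$ are deterministic and may change between occurrences.

### 2.2 Model

The signal $X_s\in\mathbb R^{d_x}$ and the observation $Y_s\in\mathbb R^{d_y}$ solve
$$dY_s=h(X_s)ds+dB_s,\qquad dX_s=b(X_s)ds+\sigma(X_s)dW_s,\qquad X_0=x_*,\quad Y_0=0,$$
where $B$ and $W$ are independent Brownian motions under $\mathbb P$. We assume the following throughout.

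**(D1)** The functions $b,\sigma,h$ are bounded and Lipschitz, $\sigma$ is square, and $a=\sigma\sigma^*$ is uniformly elliptic.

**(D2)** The function $h$ is not constant.

Fix a horizon $t\in\mathbb N$. Under the reference measure $\overline{\mathbb P}$, the process $Y$ is a Brownian motion independent of $X$, and
$$\frac{d\mathbb P}{d\overline{\mathbb P}}=Z_t:=\exp\Big\{\int_0^th(X_s)^*dY_s-\frac12\int_0^t|h(X_s)|^2ds\Big\}.$$
Let $\mathcal Y_t$ be the $\sigma$-field generated by the data on $[0,t]$, and write $\mathbb P_Y$, $\mathbb E_Y$ for $\overline{\mathbb P}$, $\overline{\mathbb E}$ conditioned on $\mathcal Y_t$. The filter is $\eta_t(\varphi)=\gamma_t(\varphi)/\gamma_t(1)$, where $\gamma_t(\varphi)=\mathbb E_Y[\varphi(X_t)Z_t]$. The two laws of the data are equivalent, so "almost surely" has the same meaning for both.

### 2.3 Discretized Model

At level $l\in\mathbb N_0$, let $\Delta_l=2^{-l}$ and $\underline s=\Delta_l\lfloor s/\Delta_l\rfloor$. We interpolate the Euler scheme by
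$$dX_s=b(X_{\underline s})ds+\sigma(X_{\underline s})dW_s.\tag{1}$$
The weight of a path on $[p,p+1]$ is
$$G_p=\exp\Big\{\int_p^{p+1}h(X_{\underline s})^*dY_s-\frac12\int_p^{p+1}|h(X_{\underline s})|^2ds\Big\}.\tag{2}$$
For integers $s\le t$, set $\gamma^l_s(\varphi)=\mathbb E_Y[\varphi(X_s)\prod_{p<s}G_p]$ and $\eta_s^l=\gamma_s^l/\gamma_s^l(1)$. In statements about a single weight we also allow $l=\infty$, meaning $\Delta_l=0$ and $\underline s=s$.

## 3 Methodology

### 3.1 Particle Filter

The algorithm is that of [12]. Start from $\eta_0^{l,N}=\delta_{x_*}$, and repeat the following for $p=0,\dots,t-1$.

1. Independently for $i=1,\dots,N$, draw a point from $\eta_p^{l,N}$ and run (1) from it on $[p,p+1]$. Call the path $X^{p,i}$ and its weight $G_p^i$.
2. Set $\eta^{l,N}_{p+1}=\sum_iG_p^i\delta_{X^{p,i}_{p+1}}\big/\sum_iG_p^i$.

The Brownian motions and uniform variables used by the algorithm are independent of $Y$ under both measures.

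### 3.2 Multilevel Particle Filter

Given a top level $L$, put $\epsilon=\Delta_L^{1/2}$. We use the sample sizes of [12, Section 4],
$$N_l=\lceil\epsilon^{-2}\Delta_L^{-1/4}\Delta_l^{3/4}\rceil,\qquad 0\le l\le L,$$
so that $\epsilon^{-1}\le N_l\le2\epsilon^{-5/2}$. The estimator is
$$\eta_t^{L,ML}(\varphi)=\eta_t^{0,N_0}(\varphi)+\sum_{l=1}^L\big[\eta_t^{l,N_l}(\varphi)-\eta_t^{l-1,N_l}(\varphi)\big].$$
The $L+1$ terms are independent given the data. The two filters in a bracket may be coupled in any way, provided that each has the conditional law described in Section 3.1. This includes the maximally coupled resampling of [11, 12] and the Wasserstein coupling of [3].

## 4 Theoretical Results

For $f\in H^1([0,T])$, let $I_T(f)=\frac12\int_0^T|\sigma(f_s)^{-1}\dot f_s|^2ds$. With $Y$ a Brownian motion on $[0,\infty)$, define
$$S_T(x,z)=\sup\Big\{\int_0^Th(f_s)^*dY_s:\ f_0=x,\ f_T=z,\ I_T(f)\le T\Big\}.$$
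Our constants are
$$\mu=\lim_{T\to\infty}\frac{\overline{\mathbb E}[S_T(x,x)]}{T},\qquad\kappa=\mu^{-4},\qquad w=\overline{\mathbb E}\Big[\sup_xh(x)^*Y_1\Big].$$
Lemma A.2 shows that the limit exists, lies in $(0,\infty)$ and does not depend on $x$. By (D2), $w>0$. If $d_y=1$, then $w=(\sup h-\inf h)/\sqrt{2\pi}$.

**Theorem 4.1.** *Assume (D1)–(D2). Almost surely,*
$$\lim_{\lambda\to\infty}\lambda^{-4}\log\mathbb P_Y(\log Z_1>\lambda)=-\kappa.$$

*Proof.* Apply Propositions A.1(ii) and A.2(i) with $l=\infty$, using Lemma A.6(b) to discard the remainder $A''$. The Borel–Cantelli lemma gives the limit along $\lambda=\log N$. Monotonicity in $\lambda$ gives the full limit. ∎

From now on, $\varphi$ is bounded, continuous and non-constant, and $0<\alpha<\frac12(\sup\varphi-\inf\varphi)$. For $\beta\in[0,1/2)$, define
$$\mathsf F_\beta^{l,N}=\big\{|\eta_t^{l,N}(\varphi)-\eta_t^l(\varphi)|>\alpha N^{-\beta}\big\},\qquad\vartheta(l,N)=\frac{w\,\Delta_l^{-1/2}}{\log N}.$$

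**Theorem 4.2.** *Assume (D1)–(D2). Let $(l_N)$ be a deterministic sequence in $\mathbb N_0$, let $\beta\in[0,1/2)$, and write $\vartheta_N=\vartheta(l_N,N)$. The following hold almost surely.*

1. *If $\vartheta_N\to\infty$, then*
$$\lim_{N\to\infty}\frac{\log\mathbb P_Y(\mathsf F_\beta^{l_N,N})}{\log^4N}=-\kappa(1-\beta)^4.$$
2. *If $1-\beta<\liminf\vartheta_N\le\limsup\vartheta_N<\infty$, then $e^{-C\log^4N}\le\mathbb P_Y(\mathsf F_\beta^{l_N,N})\le e^{-c\log^4N}$ for all large $N$.*
3. *If $\limsup\vartheta_N<1-\beta$, then $\mathbb P_Y(\mathsf F_\beta^{l_N,N})\le e^{-N^c}$ for all large $N$.*

*Proof.* Combine Corollary A.1 with the Borel–Cantelli lemma. ∎

The first case covers every choice in which $\Delta_l$ is a negative power of $N$, including $N\asymp\Delta_l^{-1}$ as in [12]. In particular, no bound of the form $C\exp(-cN^\delta)$ holds uniformly in $l$, even if its constants may depend on the data.

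**Theorem 4.3.** *Assume (D1)–(D2), $\beta\in[0,1/2)$ and $\Delta_{l_N}\log N\to0$. For all large $N$,*
$$e^{-C\log^2N}\le\overline{\mathbb P}(\mathsf F_\beta^{l_N,N})\le e^{-c\log^2N}.$$
*The same holds under $\mathbb P$.*

*Proof.* Corollary A.1(a) applies outside a set of data of probability at most $e^{-c\log^2N}$, which gives the upper bound. The lower bound follows from Proposition A.5, because $\mathsf F_0^{l,N}\subset\mathsf F_\beta^{l,N}$. The density $\gamma_t(1)$ between the two laws of the data has all positive and negative moments. Cauchy–Schwarz therefore transfers both bounds to $\mathbb P$. ∎

**Theorem 4.4.** *Assume (D1)–(D2), and let $\beta\in(0,1/2)$. For any couplings as in Section 3.2, almost surely for all large $L$,*
$$e^{-C\log^4(1/\epsilon)}\le\mathbb P_Y\big(|\eta_t^{L,ML}(\varphi)-\eta_t^L(\varphi)|>\epsilon^\beta\big)\le e^{-c\log^4(1/\epsilon)}.$$

*Proof.* We apply Corollary A.1 to the $2L+1$ filters. The exceptional data have total probability at most $CLe^{-cL^2}$, which is summable.

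Take $\beta'\in(\beta,1/2)$. By part (a) of the corollary, every filter has error at most $\alpha\epsilon^{\beta'}$, except with conditional probability $e^{-c\log^4(1/\epsilon)}$. Since $(2L+1)\alpha\epsilon^{\beta'}<\epsilon^\beta$, the upper bound follows.

For the lower bound we find a level whose fine filter can fail while its coarse filter essentially cannot. Put $\chi=\beta/15$, and let $l$ be the first level with $\vartheta:=\vartheta(l,N_l)\ge1-4\chi$. For large $L$ we have $1\le l\le L$ and $\log N_{l-1}/\log N_l=1+o(1)$. Hence
$$\vartheta(l-1,N_l)=\vartheta/\sqrt2\le1-4\chi+o(1).$$
Set $(\beta_1,\beta_2)=(\chi,2\chi)$ if $\vartheta\ge1$, and $(\beta_1,\beta_2)=(5\chi,6\chi)$ otherwise. In both cases
$$1-\beta_1+\chi\le\vartheta\le2,\qquad\vartheta/\sqrt2\le1-\beta_2-\chi.$$
Apply part (c) of the corollary to the fine filter and part (b) to the coarse one. With conditional probability at least $e^{-C\log^4N_l}-e^{-N_l^c}$, the error of the $l$-th bracket exceeds $\alpha(N_l^{-\beta_1}-N_l^{-\beta_2})>2\epsilon^\beta$.

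The other terms are conditionally independent of this bracket. By the first part of the proof, their total error is at most $\epsilon^\beta$ with conditional probability at least $1/2$. ∎

**Remark 4.1.** The supremum of the stochastic integral in (2) over all paths is $\sum_j\sup_xh(x)^*(Y_{p+(j+1)\Delta_l}-Y_{p+j\Delta_l})$, whose mean is $w\Delta_l^{-1/2}$. By Jensen's inequality, any upper bound on $G_0$ that depends only on the data has mean at least $\exp\{w\Delta_l^{-1/2}-\|h\|^2/2\}$. The uniform moment claim in [12, Section A.2] therefore fails under (D2). We make no claim about the mean square error theorem of that article, and do not use it.

**Remark 4.2.** If $\varphi$ is Lipschitz, then $\overline{\mathbb E}[|\eta_t^l(\varphi)-\eta_t(\varphi)|^2]\le C\Delta_l$; see [12, Section A.4], which does not rely on that claim. By Borel–Cantelli, the exact filter $\eta_t$ may then replace the discretized one in Theorem 4.4, and in Theorem 4.2(1) with $\beta=0$.

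**Remark 4.3.** The constant $\kappa$ does not depend on the data, the drift, $x_*$, $t$, $\varphi$ or $\alpha$. We have no closed form for it. We do not identify the constants in Theorems 4.2(2), 4.3 and 4.4, or treat the boundary case $\vartheta_N\to1-\beta$.

## A Proofs

### A.1 Objective and Structure

Section A.3 studies the best gain that a path of given energy can extract from the data. Section A.4 compares the Euler scheme with paths of finite energy. These are combined in Section A.5 to give the tail of one weight. Section A.6 passes from one weight to the particle system.

### A.2 Some Notations

Write $\lambda=\log N$, with $N$ always large. Estimates are uniform in $l$ over the range stated.

A property holds *for typical data* if it holds on an event in $\mathcal Y_t$ of $\overline{\mathbb P}$-probability at least $1-e^{-c\lambda^2}$. Here $c$ may depend on the fixed parameters of the statement. An event is *negligible* if, for every $K$, its $\overline{\mathbb P}$-probability is at most $e^{-K\lambda^4}$ for large $N$. By Markov's inequality, the $\mathbb P_Y$-probability of a negligible event is at most $e^{-K\lambda^4}$ for typical data, for every $K$.

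A *piece* is a solution of (1) on some $[p,p+1]$, $p<t$, whose starting point, driving Brownian motion and data increments after time $p$ are independent. Every $X^{p,i}$ is a piece. We identify the interval with $[0,1]$, write $I=I_1$, and impose statements about the data on each of the $t$ unit intervals. The notation $\mathbb P^x_Y$ refers to a piece started at $x$.

Since $b$ and $\sigma$ are bounded, the displacement of each piece is sub-Gaussian given the data and its starting point. Following ancestral lines gives
$$\mathbb P_Y\Big(\max_{p,i}|X_p^{p,i}|>r\Big)\le CNe^{-cr^2}.\tag{3}$$

We use three standard inequalities.

- *Gaussian concentration* [4]. An almost surely bounded, separable, centred Gaussian family with variances at most $v$ has a supremum exceeding its mean by $y$ with probability at most $e^{-y^2/(2v)}$.
- *Bernstein* [4]. The average of $N$ i.i.d. variables, bounded by $M$ and with variance at most $v$, deviates from its mean by more than $y$ with probability at most $2\exp\{-Ny^2/(2v+2My)\}$.
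- *Burkholder–Davis–Gundy* [18]. For continuous martingales, the constant in $\mathbb L_r$, $r\ge2$, is at most $C\sqrt r$.

### A.3 Results for the Data

Let $V_k^2$ be the sum of the squared oscillations of $Y$ over the intervals $[j/k,(j+1)/k]$, $0\le j<k$. Then $kV_k^2$ is a sum of $k$ i.i.d. variables with an exponential moment. Hence there is $C_0$ with $\overline{\mathbb P}(V_k>C_0)\le e^{-k}$ for all $k$. For each $\varrho>0$, the event
$$\mathsf D_\varrho=\{V_k\le C_0\text{ for all }k\ge\varrho^2\lambda^2\}$$
is therefore typical. The next lemma is a form of the Besov regularity of Brownian motion [17].

**Lemma A.1.** *For $\psi\in H^1$ and $k\in\mathbb N$,*
$$\Big|\int_0^1\psi^*dY\Big|\le V_k\big(k^{1/2}\|\psi\|_2+k^{-1/2}\|\dot\psi\|_2\big),\tag{4}$$
$$\Big|\int_0^1(\psi_s-\psi_{\lfloor ks\rfloor/k})^*dY_s\Big|\le V_kk^{-1/2}\|\dot\psi\|_2.\tag{5}$$
*On $\mathsf D_1$, if $\|\psi\|_2\le\rho$ and $\|\dot\psi\|_2\le K\lambda^2$ with $0<\rho\le1\le K$, then*
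$$\Big|\int_0^1\psi^*dY\Big|\le3C_0\sqrt{K\rho}\,\lambda.\tag{6}$$

*Proof.* Let $Y^k$ be the linear interpolation of $Y$ on the grid of mesh $1/k$. Then
$$\int\psi^*dY=\int\psi^*\dot Y^kds-\int\dot\psi^*(Y-Y^k)ds,$$
with $\|\dot Y^k\|_2\le k^{1/2}V_k$ and $\|Y-Y^k\|_2\le k^{-1/2}V_k$. This gives (4). The integral in (5) equals $\int\dot\psi_s^*(Y_{\lceil ks\rceil/k}-Y_s)ds$, and Cauchy–Schwarz applies. For (6), take $k=\lceil K\lambda^2/\rho\rceil$ in (4). ∎

**Lemma A.2.** *The limit defining $\mu$ exists, belongs to $(0,\infty)$ and does not depend on $x$. Fix $E,\delta>0$ and $z\in\mathbb R^{d_x}$. There is $U<\infty$ such that the following hold for typical data.*

*(a) Every $f$ with $|f_0|\le\lambda^3$ and $I(f)\le E\lambda^4$ satisfies $\int_0^1h(f)^*dY\le(\mu E^{1/4}+\delta)\lambda$.*

*(b) Some $f$ with $f_0=f_1=z$, $\|\dot f\|\le U\lambda^2$ and $I(f)\le(E+\delta)\lambda^4$ satisfies $\int_0^1h(f)^*dY\ge(\mu E^{1/4}-\delta)\lambda$.*

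*Proof.* If $\tilde f_s=f_{s/T}$ and $\tilde Y_s=\sqrt TY_{s/T}$, then
$$I(f)=T\,I_T(\tilde f),\qquad\int_0^1h(f)^*dY=T^{-1/2}\int_0^Th(\tilde f)^*d\tilde Y.\tag{7}$$
Write $s_T(x,z)=\overline{\mathbb E}[S_T(x,z)]$. By (7), and (4) with $k=\lceil T\rceil$, we have $s_T(x,z)\le CT$ for $T\ge1$. Also $s_T(x,z)\ge0$ whenever an admissible path exists, which is the case for large $T$. Concatenating paths gives
$$s_{T+T'}(x,z)\ge s_T(x,y)+s_{T'}(y,z).$$
Thus $s_T(x,x)/T$ converges to its finite supremum, and the limit does not depend on $x$.

To see that $\mu>0$, take a loop along which $h$ is not constant, run slowly enough to be admissible. Together with the constant loop, it bounds $S_T(x,x)$ below by the maximum of two distinct centred Gaussian variables.

*(a)* Reversing time preserves both $I_T$ and the law of the increments of $Y$. Hence $s_T(x,z)=s_T(z,x)$, and
$$2s_T(x,z)\le s_{2T}(x,x)\le2T\mu\qquad\text{for all }x,z,T.\tag{8}$$
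This is the step that removes the need for spatial homogeneity.

Choose $r_0>0$ so that a segment of length at most $r_0$, run in unit time, has energy at most one. Define $\widehat S$ like $S_T(x,z)$, but let the endpoints range over the balls of radius $r_0$ about $x$ and $z$. Extend the time interval by one unit on each side, and join the endpoints to the centres by segments. On each added interval, the integral against $Y$ is bounded by $C$ times the oscillation of $Y$. So (8) gives
$$\overline{\mathbb E}[\widehat S]\le s_{T+2}(x,z)+C\le\mu T+C.$$
By Gaussian concentration, $\overline{\mathbb P}(\widehat S>(\mu+\delta')T)\le e^{-cT}$ for each $\delta'>0$ and large $T$, uniformly in $x,z$.

Take $T=\sqrt E\lambda^2$. An admissible path moves a distance at most $CT$. The possible endpoints are therefore covered by a number of pairs of balls that is polynomial in $\lambda$. A union bound and (7) prove (a).

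*(b)* Fix $\delta'>0$ and $T$ with $s_T(z,z)>(\mu-\delta')T$. Both $I_T(f)$ and, by (4), $\int_0^Th(f)^*dY$ are continuous in $f\in H^1$. Take a countable dense family of Lipschitz loops at $z$ in the open set $\{I_T<(1+\delta')T\}$. By monotone convergence, the maximum of $\int_0^Th(f)^*dY$ over some finite subfamily has mean above $(\mu-\delta')T$.

Let $k=\lfloor\sqrt E\lambda^2/T\rfloor$. On each of $k$ consecutive blocks of length $T$, choose the best loop of the subfamily. The gains are i.i.d. with exponential moments, so their sum exceeds $(\mu-2\delta')kT$ with probability at least $1-e^{-ck}$. Rescale by (7), with $kT$ in place of $T$, and take $\delta'$ small. ∎

### A.4 Results for the Signal

Let $m\le2^l$ be a power of two. For a piece $X$, write $\mathrm d_jX=X_{(j+1)/m}-X_{j/m}$, and similarly $\mathrm d_jW$ and $\mathrm d_jY$. Put
$$\Xi_m=m\sum_{j<m}\Big(\sup_{j/m\le s\le(j+1)/m}|X_s-X_{j/m}|^2+|\mathrm d_jW|^2+|\mathrm d_jX-\sigma(X_{j/m})\mathrm d_jW|\Big).$$
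Let $g$ be the linear interpolation of $X$ on this grid, and $u$ the derivative of the linear interpolation of $W$.

**Lemma A.3.** *There is $c_0>0$ such that $\overline{\mathbb E}[e^{c_0\Xi_m}]\le2^m$ for every starting point. Moreover,*
$$\|\dot g\|_2^2+\|u\|_2^2\le\Xi_m,\qquad\|\dot g-\sigma(g)u\|_1\le C\Xi_m/m.$$

*Proof.* Condition on the past at time $j/m$. By Burkholder–Davis–Gundy, $\sup_s|X_s-X_{j/m}|$ and $|\mathrm d_jW|$ have $\mathbb L_r$-norms at most $C\sqrt{r/m}$. A second application, with the Lipschitz property of $\sigma$, bounds the norm of $\mathrm d_jX-\sigma(X_{j/m})\mathrm d_jW$ by $Cr/m$.

So $m$ times the $j$-th summand has conditional $\mathbb L_r$-norm at most $Cr$. Its conditional exponential moment is then at most $2$ for small $c_0$. Iterating over $j$ proves the first claim.

The bound on $\|\dot g\|_2^2+\|u\|_2^2$ follows from the definition. The $j$-th interval contributes at most $|\mathrm d_jX-\sigma(X_{j/m})\mathrm d_jW|+C|\mathrm d_jX||\mathrm d_jW|$ to $\|\dot g-\sigma(g)u\|_1$. ∎

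The energy $I(g)$ need not be close to $\frac12\|u\|_2^2$, because a few large increments may carry much of it. The next lemma replaces $g$ by a path that has the right energy. The choice of cut-off is borrowed from Lipschitz truncation [1].

**Lemma A.4.** *For $K,\rho>0$ there is $\tau>0$ with the following property. Let $n>0$, $g\in H^1$ and $u\in\mathbb L_2$ satisfy $\|u\|_2\le Kn$ and $\|\dot g-\sigma(g)u\|_1\le\tau n$. Then there is $f\in H^1$ with*
$$f_0=g_0,\qquad\sqrt{2I(f)}\le\|u\|_2+\rho n,\qquad\|h(f)-h(g)\|_2\le\rho.$$

*Proof.* For any $J\in\mathbb N$, we have $\sum_{j=1}^J2^jn|u|\mathbb I_{\{|u|>2^jn\}}\le2|u|^2$. So some $v=2^jn$, $1\le j\le J$, satisfies $v\int|u|\mathbb I_{\{|u|>v\}}\le2K^2n^2/J$. Put $\bar u=u\mathbb I_{\{|u|\le v\}}$ and $r=\dot g-\sigma(g)\bar u$. Then
$$v\|r\|_1\le\omega n^2,\qquad\omega:=2^J\tau+CK^2/J.$$
Choose $C_\sigma\ge1$ with $|\sigma(x)-\sigma(y)|\le C_\sigma(|x-y|\wedge1)$. Let $f$ solve
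$$\dot f=\sigma(f)\bar u+2C_\sigma v\,\frac{g-f}{|g-f|\vee1},\qquad f_0=g_0.$$
For $e=g-f$ we have, almost everywhere,
$$\tfrac d{ds}|e|\le|r|-C_\sigma v(|e|\wedge1).$$
Hence $v^2\int_0^1(|e|\wedge1)ds\le\omega n^2$. The second term in $\dot f$ thus has $\mathbb L_2$-norm at most $C\sqrt\omega\,n$. Since $v\ge n$, we also have $\|h(f)-h(g)\|_2^2\le C\omega$. Take $J$ large and then $\tau$ small. ∎

**Lemma A.5.** *Fix $U,\rho>0$, and let $n\to\infty$ with $n\Delta_l\to0$. Uniformly over deterministic $f$ with $\|\dot f\|\le Un$, the solution of (1) started at $f_0$ satisfies*
$$\overline{\mathbb P}(\|X-f\|\le\rho)\ge\exp\{-I(f)-o(n^2)\}.$$

*Proof.* Take $\rho\le1$. Let $e=X-f$, let $\varsigma$ be the first time at which $|e|=\rho$, and set
$$\nu_s=\sigma(X_{\underline s})^{-1}\big(\dot f_s-ne_s-b(X_{\underline s})\big)\mathbb I_{\{s<\varsigma\}}.$$
This process is bounded. Let $\mathbb Q$ be the Girsanov measure under which $\widetilde W=W-\int\nu\,ds$ is a Brownian motion. Up to time $\varsigma$,
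$$de_s=-ne_sds+\sigma(X_{\underline s})d\widetilde W_s.$$
Itô's formula for $|e|^2$ gives $\mathbb E_{\mathbb Q}\int_0^{1\wedge\varsigma}|e_s|^2ds\le C/n$. Itô's formula for $|e|^4$ then gives $\rho^4\mathbb Q(\varsigma\le1)\le C/n$.

Before $\varsigma$ we have $|X_{\underline s}-f_s|\le\rho+Un\Delta_l$. Therefore $\frac12\|\nu\|_2^2\le I(f)+(C\rho+o(1))n^2$, with $C$ independent of $\rho$. By Chebyshev's inequality, $|\int\nu^*d\widetilde W|\le n^{3/2}$ with $\mathbb Q$-probability tending to one. Changing measure gives
$$\overline{\mathbb P}(\varsigma>1)\ge\tfrac12\exp\{-I(f)-(C\rho+o(1))n^2\}.$$
The left side increases with $\rho$, so $\rho$ may be taken arbitrarily small on the right. ∎

### A.5 Results for the Weights

Let $m_N$ be the power of two in $[\lambda^{7/2},2\lambda^{7/2})$. In this section $m=2^l\wedge m_N$ and $\Xi=\Xi_m$. For a piece with weight $G$, write
$$\int_0^1h(X_{\underline s})^*dY_s=A'+A'',\qquad A'=\sum_{j<m}h(X_{j/m})^*\mathrm d_jY.$$
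Then $0\le A'+A''-\log G\le\|h\|^2/2$. We bound $A'$ pathwise and $A''$ by averaging over the data.

**Lemma A.6.** *(a) On $\mathsf D_\varrho$ we have $|A'|\le C_1(\Xi^{1/4}+\varrho\lambda)$, with $C_1$ independent of $\varrho$.*

*(b) If $2^l\le m_N$, then $A''=0$. In general, $\{|A''|>\delta\lambda\}$ is negligible for each $\delta>0$.*

*(c) Let $\mathcal H\supset\mathcal Y_t$ be a $\sigma$-field such that the driving Brownian motion is independent of $\mathcal H\vee\sigma(X_0)$. For $r\ge1$, $\delta>0$ and $\varrho$ small enough, the event $\mathsf D_\varrho\cap\{\overline{\mathbb E}[G^r|\mathcal H]>N^\delta\}$ is negligible. It is null if $2^l\le m_N$.*

*Proof.* (a) Let $k=\lceil\Xi^{1/2}+\varrho^2\lambda^2\rceil$. If $m\ge k$, apply (4) with mesh $1/k$ and (5) with mesh $1/m$ to $\psi=h(g)$. Since $\|\dot\psi\|_2\le Ck$, this gives $|A'|\le C\sqrt k$. If $m<k$, choose a multiple $k'$ of $m$ in $[k,2k)$. Then $|A'|\le\|h\|\sqrt{k'}V_{k'}\le C\sqrt k$.

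(b) Suppose $m=m_N$. Given $X$, the variable $A''$ is centred Gaussian with variance at most $C\Xi/m^2$. By Lemma A.3, there is $c_1>0$ with
$$\overline{\mathbb E}[e^{c_1m|A''|}]\le2^{m+1}.\tag{9}$$
Since $m\lambda\ge\lambda^{9/2}$, Markov's inequality gives the claim.

(c) By Cauchy–Schwarz, it suffices to treat $e^{2r|A'|}$ and $e^{2r|A''|}$. We have $\Xi^{1/4}\le m_N^{1/4}+m_N^{-3/4}\Xi$. By (a), Lemma A.3 and Jensen's inequality, on $\mathsf D_\varrho$,
$$\overline{\mathbb E}[e^{2r|A'|}|\mathcal H]\le N^{2rC_1\varrho}\exp\{Crm_N^{1/4}\}=N^{2rC_1\varrho+o(1)}.$$
If $m=m_N$, then (9) and conditional Jensen give
$$\overline{\mathbb P}\big(\overline{\mathbb E}[e^{2r|A''|}|\mathcal H]>N^\delta\big)\le2^{m+1}e^{-c_1\delta m\lambda/(2r)},$$
which is negligible. ∎

**Proposition A.1.** *Fix $\theta,\delta>0$. Let $G$ be the weight of a particle, or of a piece started at $x_*$. For typical data:*

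*(i) $\mathbb P_Y(G>N^\theta)\le e^{-c\lambda^4}$ for any $l$;*

*(ii) $\mathbb P_Y(G>N^\theta)\le e^{-(\kappa\theta^4-\delta)\lambda^4}$ if $\Delta_l\lambda^2\to0$;*

*(iii) every path has $G\le N^{\vartheta(l,N)+\delta}$ if $l<\infty$.*

*Proof.* For (i), take $\varrho=\theta/(4C_1)$. On $\mathsf D_\varrho$, the event $G>N^\theta$ forces $|A''|>\theta\lambda/2$ or $\Xi>c\lambda^4$. Apply Lemmata A.6(b) and A.3, noting that $m=o(\lambda^4)$.

For (iii), apply Gaussian concentration to the supremum in Remark 4.1. The variances are at most $\|h\|^2$.

For (ii), we have $\lambda^2\ll m\ll\lambda^4$. Fix $E<\kappa\theta^4$, that is, $\mu E^{1/4}<\theta$. The variable $\|u\|_2^2$ is chi-squared with $md_x=o(\lambda^4)$ degrees of freedom. By this fact, Lemma A.3 and (3), there is $K$ such that the event
$$|X_0|\le\lambda^3,\qquad\tfrac12\|u\|_2^2\le E\lambda^4,\qquad\Xi\le K^2\lambda^4$$
fails with conditional probability at most $e^{-(E-o(1))\lambda^4}$.

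On this event, $\|\dot g-\sigma(g)u\|_1\le CK^2\lambda^4/m=o(\lambda^2)$. For fixed $\rho\in(0,1]$, Lemma A.4 with $n=\lambda^2$ gives a path $f$ with $f_0=X_0$, $I(f)\le(E+C\rho)\lambda^4$ and $\|h(f)-h(g)\|_2\le\rho$. The derivative of $h(f)-h(g)$ has $\mathbb L_2$-norm at most $C\lambda^2$, with $C$ independent of $\rho$. By (5), (6) and Lemma A.2(a), for typical data,
$$A'\le\int_0^1h(f)^*dY+C\sqrt\rho\,\lambda+C\lambda^2m^{-1/2}\le\big(\mu E^{1/4}+C\sqrt\rho+o(1)\big)\lambda.$$
For small $\rho$, the coefficient of $\lambda$ stays below $\theta$ by a fixed margin. Discard $A''$ by Lemma A.6(b), and take $E$ close to $\kappa\theta^4$. ∎

**Proposition A.2.** *Fix $\theta,\delta>0$ and an open ball $\mathsf B$. For typical data, simultaneously for all $|x|\le\lambda$:*

*(i) $\mathbb P_Y^x(A'>\theta\lambda,\ X_1\in\mathsf B)\ge e^{-(\kappa\theta^4+\delta)\lambda^4}$ if $\Delta_l\lambda^2\to0$;*

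*(ii) $\mathbb P_Y^x(A'>\theta\lambda,\ X_1\in\mathsf B)\ge e^{-C\lambda^4}$ if $\theta+\delta\le\vartheta(l,N)\le1/\delta$.*

*Proof.* Let $z$ be the centre of $\mathsf B$, and let $\rho$ be smaller than its radius.

(i) Choose $E>\kappa\theta^4$ and $\delta'>0$ with $\mu E^{1/4}-\delta'>\theta$ and $E+3\delta'<\kappa\theta^4+\delta$. Let $f^0$ be the loop given by Lemma A.2(b) with parameters $E,\delta'$. Put
$$f_s=f_s^0+(x-z)(1-\lambda s)_+.$$
Then $\|\dot f\|\le(U+2)\lambda^2$ and $I(f)\le I(f^0)+O(\lambda^3)$. The path $f$ depends only on the data and $x$. So Lemma A.5 with $n=\lambda^2$ gives
$$\mathbb P_Y^x(\|X-f\|\le\rho)\ge e^{-(E+2\delta')\lambda^4}.$$
By Lemma A.3, we can intersect this event with $\{\Xi\le K^2\lambda^4\}$ and keep half of the lower bound, with $K$ independent of $\rho$.

On the intersection, $X_1\in\mathsf B$ and $\|g-f\|\le\rho+O(\lambda^2/m)$. Hence $\|h(g)-h(f^0)\|_2\le C\rho+o(1)$, and the derivative of this difference has $\mathbb L_2$-norm at most $C\lambda^2$. By (5) and (6),
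$$A'\ge\big(\mu E^{1/4}-\delta'-C\sqrt\rho-o(1)\big)\lambda.$$
This exceeds $\theta\lambda$ when $\rho$ is small.

(ii) Here $m=2^l\asymp\lambda^2$. Choose a finite set $F$ with $\overline{\mathbb E}[\max_{y\in F}h(y)^*Y_1]>w-\rho$. For $1\le j<m$, let $y_j\in F$ maximize $h(y)^*\mathrm d_jY$, and put $y_m=z$. Consider the event that $|X_{j/m}-y_j|\le\rho$ for all $1\le j\le m$.

The Euler transitions are uniformly non-degenerate Gaussians. The first step therefore has probability at least $e^{-Cm\lambda^2}$, and each later step has conditional probability at least $e^{-Cm}$. So the event has probability at least $e^{-C\lambda^4}$.

For typical data, $V_m\le C_0$ and, by Cramér's bound, $\sum_{1\le j<m}h(y_j)^*\mathrm d_jY\ge(w-2\rho)\sqrt m$. On our event it follows that $A'\ge(w-C\rho)\sqrt m-C$, with $C$ independent of $\rho$. Since $w\sqrt m\ge(\theta+\delta)\lambda$, this exceeds $\theta\lambda$ for small $\rho$. ∎

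### A.6 Results for the Particle Filter

Here $l<\infty$. By rescaling $\varphi$ and $\alpha$, we assume $\|\varphi\|\le1$.

**Proposition A.3.** *Fix $\beta\in[0,1/2)$, $0<\delta<(1-2\beta)/2$ and $K>0$. For typical data,*
$$\mathbb P_Y(\mathsf F_\beta^{l,N})\le N\sum_{p<t}\mathbb P_Y(G_p^1>N^{1-\beta-\delta})+e^{-N^c}+e^{-K\lambda^4}\,\mathbb I_{\{2^l>m_N\}}.$$

*Proof.* We use the standard martingale decomposition of the unnormalized filter [7]. Let $\mathcal H_p$ be generated by the data and all particle paths before time $p$. For integers $p\le s\le t$ and $\psi\in\{1,\varphi\}$, put
$$\Gamma_p=\prod_{q<p}\frac1N\sum_iG_q^i,\qquad Q_{p,s}\psi(x)=\mathbb E_Y\Big[\psi(X_s)\prod_{q=p}^{s-1}G_q\,\Big|\,X_p=x\Big].$$
For $p<s$, set $\zeta^i_p=G_p^i\,Q_{p+1,s}\psi(X_{p+1}^{p,i})$. Given $\mathcal H_p$, these variables are i.i.d. with mean $\eta_p^{l,N}(Q_{p,s}\psi)$. Telescoping gives
$$\Gamma_s\eta_s^{l,N}(\psi)-\gamma_s^l(\psi)=\sum_{p<s}\Gamma_p\,\frac1N\sum_i\big(\zeta_p^i-\overline{\mathbb E}[\zeta_p^i|\mathcal H_p]\big).\tag{10}$$

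Let $\delta'=\delta/8$. Extend each $X^{p,i}$ to time $s$ by (1), using fresh noise and no resampling. On each unit interval the extension is a piece. Apply Hölder's inequality and Lemma A.6(c), once with $\mathcal H_{p+1}$ and once with $\mathcal H_p$. On $\mathsf D_\varrho$, with $\varrho$ small, this gives
$$|Q_{p+1,s}\psi(X^{p,i}_{p+1})|\le N^{\delta'},\qquad\overline{\mathbb E}[(\zeta_p^i)^2|\mathcal H_p]\le N^{\delta'}\tag{11}$$
for all $i,p,s,\psi$, outside a negligible event. That event is null if $2^l\le m_N$.

Put $M=N^{1-\beta-\delta+\delta'}$ and $y=N^{-\beta-\delta/2}$. Under the second bound in (11), replacing $\zeta_p^i$ by $\zeta_p^i\mathbb I_{\{|\zeta_p^i|\le M\}}$ changes its conditional mean by at most $N^{\delta'}/M\le y$. By Bernstein's inequality, the average of the truncated variables is within $y$ of its conditional mean, except with probability $e^{-N^c}$.

The truncation is inactive when (11) holds and all weights are at most $N^{1-\beta-\delta}$. So, outside events of the total probability stated, every average in (10) is at most $2y$ in absolute value.

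By Jensen's inequality and the boundedness of $h$, we have $\overline{\mathbb E}[\gamma_s^l(1)^{\pm r}]\le e^{Cr^2}$ for $r\ge1$. Taking $r=c\lambda$ shows that $N^{-\delta'}\le\gamma_s^l(1)\le N^{\delta'}$ for typical data. Induction on $s$ in (10) now gives $\Gamma_s\le2N^{\delta'}$, and bounds the left side of (10) by $4tN^{\delta'}y$. Finally,
$$|\eta_t^{l,N}(\varphi)-\eta_t^l(\varphi)|\le8tN^{2\delta'}y<\alpha N^{-\beta}.\qquad∎$$

With Proposition A.1(i), this shows that for any $l$ and $\beta\in[0,1/2)$, for typical data,
$$\mathbb P_Y(\mathsf F_\beta^{l,N})\le e^{-c\lambda^4}.\tag{12}$$

For the lower bounds, fix $\alpha'>\alpha$ and open balls $\mathsf B_\pm$ with $\inf_{\mathsf B_+}\varphi-\sup_{\mathsf B_-}\varphi\ge2\alpha'$. Put $\bar\varphi=\varphi-\eta_t^l(\varphi)$. On at least one of the two balls, $|\bar\varphi|\ge\alpha'$. Call that ball $\mathsf B$; it is determined by the data. We work on the last unit interval and write $X^i,G^i$ for its paths and weights.

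**Proposition A.4.** *Fix $\beta\in[0,1/2)$, $\delta\in(0,1)$ and $K>0$. For typical data,*
$$\mathbb P_Y(\mathsf F_\beta^{l,N})\ge\frac12\min_\pm\inf_{|x|\le\lambda}\mathbb P_Y^x\big(A'>(1-\beta+2\delta)\lambda,\ X_1\in\mathsf B_\pm\big)-e^{-K\lambda^4}.$$

*Proof.* Let $\Sigma_0=\sum_{i\ge2}G^i$ and $\Sigma_1=\sum_{i\ge2}G^i\bar\varphi(X_1^i)$. For typical data, the following hold with conditional probability tending to one:

- $|X_0^1|\le\lambda$, by (3);
- all weights are at most $N^{\delta/4}$, by Proposition A.1(i);
- the error of the filter is at most $\alpha N^{-1/2+\delta/4}$, by (12).

Hence the event
$$\mathsf O=\{|X^1_0|\le\lambda,\ \Sigma_0\le N^{1+\delta/4},\ |\Sigma_1|\le CN^{1/2+\delta/2}\}$$
has $\mathbb P_Y(\mathsf O)\ge1/2$. The Brownian motion driving $X^1$ is independent of the data, of $X_0^1$ and of the other particles, and these determine $\mathsf O$.

Suppose that $\mathsf O$ occurs, and that particle 1 has $A'>(1-\beta+2\delta)\lambda$, $|A''|\le\delta\lambda/2$ and $X_1^1\in\mathsf B$. Then $G^1\ge N^{1-\beta+\delta}$, so
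$$|\eta_t^{l,N}(\bar\varphi)|\ge\frac{\alpha'G^1-|\Sigma_1|}{G^1+\Sigma_0}\ge\frac{\alpha'-o(1)}{1+N^{\beta-3\delta/4}}>\alpha N^{-\beta}.$$
The condition on $A''$ fails only on a negligible event, by Lemma A.6(b). ∎

**Corollary A.1.** *Fix $\beta\in[0,1/2)$ and $\delta>0$, and write $\vartheta=\vartheta(l,N)$. For typical data:*

*(a) $\mathbb P_Y(\mathsf F_\beta^{l,N})\le e^{-c\lambda^4}$ for any $l$;*

*(b) $\mathbb P_Y(\mathsf F_\beta^{l,N})\le e^{-N^c}$ if $\vartheta\le1-\beta-\delta$;*

*(c) $\mathbb P_Y(\mathsf F_\beta^{l,N})\ge e^{-C\lambda^4}$ if $1-\beta+\delta\le\vartheta\le1/\delta$;*

*(d) $|\lambda^{-4}\log\mathbb P_Y(\mathsf F_\beta^{l,N})+\kappa(1-\beta)^4|\le\delta$ if $\vartheta\to\infty$.*

*Proof.* Part (a) is (12). For the other parts, use the preceding propositions with a sufficiently small value of their parameter $\delta$ and a large $K$. In (b) we have $2^l\le m_N$, so Propositions A.1(iii) and A.3 apply. Part (c) follows from Propositions A.2(ii) and A.4. In (d), the upper bound follows from Propositions A.1(ii) and A.3, and the lower bound from Propositions A.2(i) and A.4. ∎

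**Proposition A.5.** *If $\Delta_l\lambda\to0$, then $\overline{\mathbb P}(\mathsf F_0^{l,N})\ge e^{-C\lambda^2}$.*

*Proof.* We add to the data an oscillation too fast for ordinary particles to follow. Let $\phi$ be a smooth 1-periodic curve along which $h$ is not constant, and put $\bar h=\int_0^1h(\phi_s)ds$. Let $k\in[\lambda,2\lambda)$ be a power of two, so that $k\le2^l$. Set
$$v_s=(h(\phi_{ks})-\bar h)\,\mathbb I_{[1/4,3/4]}(s).$$
The number $\nu=\|v\|_2^2=\int_0^1v_s^*h(\phi_{ks})ds$ is positive and does not depend on $k$.

For a constant $M$, let $\mathbb Q$ be the Girsanov measure under which $dY=M\lambda v\,ds+dY^0$ on the last interval, with $Y^0$ a Brownian motion. All other laws are unchanged. Then $\overline{\mathbb E}[(d\mathbb Q/d\overline{\mathbb P})^2]=e^{M^2\nu\lambda^2}$, and
$$\log G^i=\xi^i+M\lambda\int_0^1v_s^*h(X^i_{\underline s})ds+O(1).$$
Under $\mathbb Q$ and given $X^i$, the variable $\xi^i=\int h(X^i_{\underline s})^*dY^0_s$ is centred Gaussian with variance at most $\|h\|^2$.

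The function $v$ has mean zero on each interval of the grid of mesh $1/k$. Hence $|\int v_s^*h(X_{\underline s})ds|\le Ck^{-1}\Xi_k^{1/2}$. By Lemma A.3, $\mathbb Q(\Xi_k>C\lambda)\le N^{-2}$ for large $C$. With (3) and a union bound, the event
$$\mathsf O=\{|X_0^1|\le\lambda,\ G^i\le N^2\text{ for all }i\ge2\}$$
has $\mathbb Q$-probability tending to one.

On $\mathsf O$, define $f$ as follows. It moves linearly from $X_0^1$ to $\phi_0$ during $[0,1/4]$, equals $\phi_{ks}$ on $[1/4,3/4]$, and then moves linearly to the centre of $\mathsf B$. Its speed is at most $C\lambda$. Condition on the data, $X_0^1$ and the other particles. By Lemma A.5 with $n=\lambda$, the event $\|X^1-f\|\le\rho$ has conditional probability at least $e^{-C_2\lambda^2}$, with $C_2$ independent of $M$. For small $\rho$, this event implies $X_1^1\in\mathsf B$ and $\int v_s^*h(X^1_{\underline s})ds\ge\nu/2$.

Now choose $M$ so large that $M\nu/4>4$ and
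$$\mathbb Q(\xi^1<-M\nu\lambda/4)\le\exp\{-M^2\nu^2\lambda^2/(32\|h\|^2)\}\le\tfrac14e^{-C_2\lambda^2}.$$
With $\mathbb Q$-probability at least $\frac14e^{-C_2\lambda^2}$, we then have $G^1\ge N^4$, $\sum_{i\ge2}G^i\le N^3$ and $X_1^1\in\mathsf B$. The error of the filter is at least $\alpha'-O(1/N)>\alpha$ on this event. Cauchy–Schwarz gives
$$\overline{\mathbb P}(\mathsf F_0^{l,N})\ge\mathbb Q(\mathsf F_0^{l,N})^2e^{-M^2\nu\lambda^2}\ge e^{-C\lambda^2}.\qquad∎$$
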